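# Joint Limits of Multi-head Attention Dynamics: A Sharp Depth Threshold for Stable Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SGD in deep multi-head attention networks whose key/query dimension $N$ and depth $L$ grow together. Attention logits are scaled by $N^{-\alpha}$ with $\alpha\in[\frac12,1]$, and residual branches by $1/L$. We prove that, for any fixed number of steps, training stays within $O(N^{1-\alpha}L^{-1/2}+N^{-1/2})$ of an explicit finite-dimensional system. The bound is uniform in the number of heads $\mathcal H$ as long as $L\mathcal H\le e^N$. A matching lower bound for the first term places the stability threshold at $L\asymp N^{2-2\alpha}$. In particular, standard $1/\sqrt N$ attention, which is unstable at fixed depth, has a stable feature learning limit once $L\gg N$, and its heads do not collapse.

## 1 Introduction

A transformer can be enlarged through its key/query dimension $N$, its head count $\mathcal H$, or its depth $L$. Bordelon, Chaudhry and Pehlevan [1] used dynamical mean field theory (DMFT) to derive a formal limit of training in each direction. Their Result 1 states that a stable feature learning limit $N\to\infty$ needs the $\mu$P logit scale $1/N$ [3] in place of the standard $1/\sqrt N$ [2], and that all heads in a layer then become identical. To retain a distribution over heads, they keep $N$ finite.

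That argument holds the depth fixed while $N$ grows. We show that the conclusion changes when the two grow together. Our contributions are as follows.

1. We prove a quantitative joint limit for SGD in softmax attention networks, for every logit exponent $\alpha\in[\frac12,1]$. The head count may be one or may diverge. All weights are trained and nothing is clipped.
2. We identify three limits, for $\alpha=\frac12$, $\frac12<\alpha<1$ and $\alpha=1$. At $\alpha=\frac12$ the heads remain diverse and learn different updates even though $N\to\infty$.
3. We prove that the depth requirement $L\gg N^{2-2\alpha}$ cannot be weakened. For an explicit training run, convergence fails when $L\asymp N^{2-2\alpha}$ and the backward pass diverges when $L\ll N^{2-2\alpha}$.

### 1.1 Related Works

At initialization, $1/\sqrt N$ attention has random logits of order one [4, 5]. The mechanism that destabilizes its training at fixed depth was identified in [1, Appendix E.1.2], and our lower bound quantifies it. Zhu and Li [6] prove, for a single layer, that stability with order-one keys and queries rules out feature learning at this scale. They restore feature learning by shrinking keys and queries, which reproduces the $\mu$P dynamics and makes the initial logits vanish. In our $\alpha=\frac12$ limit, keys, queries and initial logits are all of order one.

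The closest rigorous work is that of Chizat [7] and of Chaintron, Chizat and Maass [8, 9]. They prove quantitative joint limits for ResNets with perceptron blocks, and [8] notes a formal extension to attention with *bounded* key/query dimension. Limits of transformer training in depth and head count appear in [10, 11], and [10] lists an embedding dimension that grows with the head count as an open problem. Yao, Wu and Gao [12] study one update under $1/N$ scaling, taking the width to infinity first.

We borrow several ideas. Averaging over depth is the mechanism of [7]. The reduction to the span of the embeddings, and the grouping of consecutive layers, appear in [9]. Leave-one-out arguments come from the cavity method, which is used rigorously in [8]. The new difficulty is that the Lipschitz constant of a single attention layer diverges with $N$. We show that blocks of $N^{2-2\alpha}$ consecutive layers nevertheless obey dimension-free estimates.

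## 2 Parameterization of the Joint Limit

### 2.1 Model Scalings

We use the parameterization of [1] with depth exponent $\alpha_L=1$, for a network of attention blocks with RMS pre-normalization. Put $D=N\mathcal H$ and
$$\kappa=N^{1-\alpha},\qquad \rho=\kappa/\sqrt L,\qquad \lambda=\kappa^2/N,\qquad \nu=\kappa^{-2}.$$
On $\mathbb R^D$ and $\mathbb R^N$, the inner product $\langle\cdot,\cdot\rangle$ is the dot product divided by the dimension. Norms and adjoints refer to these inner products, and $(u\otimes v)y=\langle v,y\rangle u$.

A token $\xi_i\in\mathbb R^d$ is embedded as $h_i^0=U\xi_i$. Write $a\in\ell$ for the heads of layer $\ell\in\{0,\dots,L-1\}$. For fixed $\beta,\epsilon>0$, the forward pass is
$$h_i^{\ell+1}=h_i^\ell+\frac{\beta}{L\sqrt D}\sum_{a\in\ell}W_{Oa}\sum_j\sigma_{aij}\frac{W_{Va}x_j^\ell}{\sqrt D},\qquad x_i=\psi_ih_i,\quad \psi_i=(\epsilon+\|h_i\|^2)^{-1/2},$$
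$$\sigma_{aij}=\operatorname{softmax}_j(\mathcal A_{aij}),\qquad \mathcal A_{aij}=\frac1{N^{\alpha}}\,\frac{W_{Qa}x_i^\ell}{\kappa\sqrt D}\cdot\frac{W_{Ka}x_j^\ell}{\kappa\sqrt D}.$$
The softmax runs over the tokens of the same sequence allowed by a fixed mask, and $\sigma_{aij}=0$ for other pairs. A sequence $n$ of length $S_n$ has output $f_n=\langle w,S_n^{-1}\sum_{i\in n}h_i^L\rangle$.

The initial weights are independent centered Gaussians, with variance $\kappa^2$ in $W_Q,W_K$ and variance $1$ elsewhere. Keys and queries therefore have entries of order one.

### 2.2 Learning Rate Scalings

Each step $t=0,\dots,T-1$ presents a fixed finite batch and a loss $\mathcal L_t$ of its outputs, with locally Lipschitz gradient. Test sequences are covered by adding them to the batch and letting $\mathcal L_t$ ignore them.

The learning rate is $\eta D$ for $U,w$ and $\eta DL/\beta$ for the block weights. We write $g_i^\ell=-D\,\partial\mathcal L_t/\partial h_i^\ell$ and $\Delta_n=-\partial\mathcal L_t/\partial f_n$. Token and sequence indices also record the step. The data, the losses and $T,\beta,\eta,\epsilon$ stay fixed as the network grows.

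## 3 Joint Limits of Learning Dynamics

### 3.1 Mean Field Description of a Head

For each head, define four maps $\mathbb R^D\to\mathbb R^N$ by
$$Q=\frac{W_Q}{\kappa\sqrt D},\qquad K=\frac{W_K}{\kappa\sqrt D},\qquad V=\frac{W_V}{\sqrt D},\qquad O=\frac{W_O^\top}{\sqrt D}.$$
Training closes exactly on the triples
$$(\mathsf A,\mathsf Q,\mathsf K)=(\kappa Q^*K,\,Q^*Q,\,K^*K),\qquad(\mathsf M,\mathsf O,\mathsf V)=(O^*V,\,O^*O,\,V^*V).$$
A head in layer $\ell$ reads $h_i=h_i^\ell$ and $g_i=g_i^{\ell+1}$. It computes
$$\mathcal A_{ij}=\langle x_i,\mathsf Ax_j\rangle,\qquad M_{ij}=\langle g_i,\mathsf Mx_j\rangle,\qquad B_{ij}=\sigma_{ij}\Big(M_{ij}-\sum_m\sigma_{im}M_{im}\Big),\tag{1}$$
$$F_i=\beta\sum_j\sigma_{ij}\mathsf Mx_j,\qquad G_i=\beta\psi_i(I-x_i\otimes x_i)\sum_j\big(\sigma_{ji}\mathsf M^*g_j+B_{ij}\mathsf Ax_j+B_{ji}\mathsf A^*x_j\big).\tag{2}$$
The forward and backward passes are
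$$h_i^{\ell+1}=h_i^\ell+\frac1L\operatorname*{avg}_{a\in\ell}F_{ai},\qquad g_i^\ell=g_i^{\ell+1}+\frac1L\operatorname*{avg}_{a\in\ell}G_{ai}.\tag{3}$$
With $\Gamma=\eta\sum_{ij}B_{ij}\,x_i\otimes x_j$ and $\Lambda=\eta\sum_{ij}\sigma_{ij}\,g_i\otimes x_j$, one SGD step is
$$(\mathsf A,\mathsf Q,\mathsf K)\leftarrow\mathcal U_{\nu,\Gamma}(\mathsf A,\mathsf Q,\mathsf K),\qquad(\mathsf M,\mathsf O,\mathsf V)\leftarrow\mathcal U_{1,\Lambda}(\mathsf M,\mathsf O,\mathsf V),\tag{4}$$
where
$$\mathcal U_{\nu,\Gamma}(\mathsf A,\mathsf Q,\mathsf K)=\begin{pmatrix}\mathsf A+\mathsf Q\Gamma+\Gamma\mathsf K+\nu\Gamma\mathsf A^*\Gamma\\ \mathsf Q+\nu(\mathsf A\Gamma^*+\Gamma\mathsf A^*+\Gamma\mathsf K\Gamma^*)\\ \mathsf K+\nu(\mathsf A^*\Gamma+\Gamma^*\mathsf A+\Gamma^*\mathsf Q\Gamma)\end{pmatrix}.$$
The boundary values and outer weights satisfy
$$h_i^0=U\xi_i,\quad g_i^L=\frac{\Delta_n}{S_n}w\ \ (i\in n),\quad U\leftarrow U+\eta\sum_ig_i^0\xi_i^\top,\quad w\leftarrow w+\eta\sum_n\frac{\Delta_n}{S_n}\sum_{i\in n}h_i^L.\tag{5}$$

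**The limit system.** Let $r=d+1$. Replace $\mathbb R^D$ by Euclidean $\mathbb R^r$, and initialize $[U,w]$ as the identity. A head is labeled by a layer time $\tau\in[0,1]$ and an $r\times r$ matrix $\Xi$ of independent standard Gaussians. Set
$$\mathsf A=\sqrt\lambda\,\Xi+\mathsf C.$$
The triples $(\mathsf C,\mathsf Q,\mathsf K)$ and $(\mathsf M,\mathsf O,\mathsf V)$ start at $(0,I,I)$. They are updated by $\mathcal U_{\nu,\Gamma}$ and $\mathcal U_{1,\Lambda}$ respectively. Keep (1), (2) and (5), and replace (3) by
$$\partial_\tau h_i=\mathbb E_\Xi F_i,\qquad-\partial_\tau g_i=\mathbb E_\Xi G_i.\tag{6}$$
This system has a unique solution for every $(\lambda,\nu)\in[0,1]^2$ (Lemma 2). We mark it with bars.

### 3.2 Scaling Depth with Dimension-Per-Head

Let $E_0\subset\mathbb R^D$ be the column span of $[U,w]$ at initialization. We write $\operatorname{rms}$ for the root mean square over an index, and $\ell(a)$ for the layer of head $a$.

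**Result 1 (Joint Limit).** *For each $\delta>0$ there are $c,C>0$, independent of $\alpha,N,\mathcal H,L$, with the following property. Suppose that $L\mathcal H\le e^N$ and*
$$\mathcal E:=\frac{N^{1-\alpha}}{\sqrt L}+\frac1{\sqrt N}\le c.$$
*Then the initial weights determine an isometry $\iota:\mathbb R^r\to E_0$ and i.i.d. standard Gaussian matrices $\Xi_a$ such that, with probability at least $1-\delta$, the following hold at all $T$ steps:*
$$\max_{i,\ell}\Big(\|h_i^\ell-\iota\bar h_i(\ell/L)\|+\|g_i^\ell-\iota\bar g_i(\ell/L)\|\Big)+\max_n|f_n-\bar f_n|\le C\mathcal E,$$
$$\max_{i,j}\ \operatorname*{rms}_a\big|\mathcal A_{aij}-\bar{\mathcal A}_{ij}(\ell(a)/L,\Xi_a)\big|\le C\mathcal E.$$

The proof is in Appendices A–C. We add three comments.

1. Since $\iota$ is an isometry, the residual kernels $\langle h_i^\ell,h_j^\ell\rangle$ and $\langle g_i^\ell,g_j^\ell\rangle$ converge at the same rate, for all pairs of training times.
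2. The first term of $\mathcal E$ has a simple interpretation. Backpropagation through the initial keys and queries adds a nearly centered vector of norm $\kappa/L$ per layer. At fixed depth this diverges, but across $L$ layers these vectors add up to only $\kappa/\sqrt L$.
3. After one step the limit has $\mathsf M=2\Lambda$. Half of this is the value update seen through the initial output weights, which is a response term in DMFT language. It survives at $\alpha_L=1$, although the formal ODE in [1, Appendix E.4] omits it. The analogous term for perceptron blocks appears in [9].

### 3.3 Diversity of Attention Heads

**Result 2 (Three Infinite-$N$ Limits).** *Fix $\alpha$. Let $N\to\infty$ with $L/N^{2-2\alpha}\to\infty$ and $L\mathcal H\le e^N$. The errors in Result 1 tend to zero in probability when the limit system is given the following parameters.*

| Exponent | $(\lambda,\nu)$ | Attention matrix at step $t$ | Heads at a given depth |
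|---|---|---|---|
| $\alpha=\frac12$ | $(1,0)$ | $\Xi+2\sum_{t'<t}\Gamma_{t'}$ | random |
| $\frac12<\alpha<1$ | $(0,0)$ | $2\sum_{t'<t}\Gamma_{t'}$ | identical |
| $\alpha=1$ | $(0,1)$ | given by $\mathcal U_{1,\Gamma}$ | identical |

*For $\alpha=\frac12$, at every step and depth, the ratio $\bar\sigma_{ij}/\bar\sigma_{ij'}$ of two unmasked weights is a nonconstant random variable whenever $\bar x_i\ne0$ and $\bar x_j\neq\bar x_{j'}$. In the two-step run defined below, the learned update $\Gamma_1$ is a nonconstant function of $\Xi$ on an interval of depths.*

The proof is in Appendix D. Thus $N\to\infty$ forces neither $\alpha=1$ nor the collapse of heads.

### 3.4 Necessity of Large Depth

The *two-step run* has $d=2$, a causal mask and loss $\mathcal L_t=-f$. Step 0 presents the one-token sequence $(e_1)$, and step 1 presents $(e_1,e_2)$. Let $g_2^0$ be the gradient at the embedding of the second token at step 1.

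**Result 3 (Sharp Threshold).** *For all $\eta,\epsilon>0$ there are $\beta_*,N_*,c>0$ with the following property. Let $\beta\le\beta_*$, $\alpha\in[\frac12,1]$, $N\ge N_*$ and $L\mathcal H\le e^N$. Then, with probability at least $3/4$, the two-step run satisfies*
$$\operatorname{dist}(g_2^0,E_0)\ge c\beta\,\frac{N^{1-\alpha}}{\sqrt L}.$$

The proof is in Appendix E. The limit takes values in $E_0$, so the first term of $\mathcal E$ is optimal. As $N\to\infty$, this run converges in the sense of Result 1 if and only if $L/N^{2-2\alpha}\to\infty$.

If $L/N^{2-2\alpha}\to0$, the gradient is unbounded in probability. By (5), so is the updated embedding. This includes every fixed depth when $\alpha<1$.

## 4 Discussion

The stability of attention at large $N$ is governed by the ratio $N^{2-2\alpha}/L$. Along shapes $L\asymp N^b$ with $b>0$, every exponent $\alpha\in[\frac12,1]$ with $\alpha>1-b/2$ has a limit, while exponents $\alpha<1-b/2$ can diverge. Standard attention becomes admissible when depth outgrows the head dimension. It is the only exponent in this family that keeps a distribution over heads.

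**Limitations and Future Directions.** Like the main derivation in [1, Appendix E], our analysis omits MLP blocks. We assume Gaussian initialization, $\alpha_L=1$, and a fixed number of SGD steps. The mild restriction $L\mathcal H\le e^N$ means that we do not treat limits at fixed $N$. The lower bound concerns one run with small $\beta$, which is enough for sharpness but is not a statement about every dataset. Identifying the limit at $L\asymp N^{2-2\alpha}$ remains open.

# Appendix

Constants $c,C$ may change between lines and never depend on $\alpha,N,\mathcal H,L$. We use three standard facts.

- **(F1)** A $D\times D$ matrix with i.i.d. $\mathcal N(0,1/D)$ entries has norm greater than $4$ with probability at most $2e^{-2D}$ [13, Corollary 5.35].
- **(F2)** If $W$ is $N\times D$ with such entries and $u\neq0$ is independent of $W$, then $N\|Wu\|^2/\|u\|^2\sim\chi^2_N$. Chernoff's bound gives $\mathbb P(\|Wu\|>4\|u\|)\le e^{-6N}$ and $\mathbb P(\|Wu\|<\|u\|/10)\le e^{-3N/2}$.
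- **(F3)** By volume comparison, the unit ball of any norm on $\mathbb R^n$ contains a $\frac14$-net, in that norm, of size at most $9^n$.

## A Structure of the Dynamics

### A.1 Deriving the Closed Equations

The adjoint of a map $W:\mathbb R^D\to\mathbb R^N$ is $W^*=\mathcal HW^\top$. A block therefore adds $\frac\beta L\operatorname{avg}_aO_a^*\sum_j\sigma_{aij}V_ax_j$, with logits $\kappa\langle Q_ax_i,K_ax_j\rangle$. The derivative of $h\mapsto x$ is $\psi(I-x\otimes x)$.

The chain rule now gives (1)–(3), (5), and the weight updates
$$Q\leftarrow Q+\kappa^{-1}K\Gamma^*,\qquad K\leftarrow K+\kappa^{-1}Q\Gamma,\qquad O\leftarrow O+V\Lambda^*,\qquad V\leftarrow V+O\Lambda.\tag{7}$$
Multiplying these out gives (4). From now on $Q,K,V,O$ denote the *initial* matrices, whose entries are i.i.d. $\mathcal N(0,1/D)$.

### A.2 A Normal Form for One Head

A *stream* is one of the sequences $(h_i^\ell)_\ell$ or $(g_i^\ell)_\ell$. The streams form $2T$ *passes*, ordered as they are computed. Let $X$ be the collection of all streams, and let $X_p$ range over the vectors read by a given head. Equations (1), (2) and (4) define $F_a(X)$, $G_a(X)$ and $\mathcal A_a(X)$ for arbitrary $X$, whether or not $X$ satisfies (3).

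Put
$$\mathcal S=\{I,\ Q^*Q,\ K^*K,\ O^*O,\ V^*V,\ Q^*K,\ K^*Q,\ O^*V,\ V^*O\},\qquad \mathsf Z=\kappa Q^*K,$$
$$s=\big(\langle X_p,\mathsf SX_q\rangle\big)_{\mathsf S\in\mathcal S,\,p,q},\qquad z_{ij}=\langle x_i,\mathsf Zx_j\rangle.$$
Call a function $\gamma(s,z,\kappa^{-1})$ *regular* if
$$|\gamma|+|\nabla\gamma|\le C(1+|s|)^C$$
on the convex set where $\kappa^{-1}\in[0,1]$ and the entries $\|h_i\|^2$ of $s$ are nonnegative. This bound is uniform in $z$.

**Lemma 1.** *The following representations hold, with regular coefficients $\gamma$.*

- *Each $F_i$ is a finite sum of terms $\gamma\,\mathsf SX_p$ with $\mathsf S\in\mathcal S$.*
- *Each $G_i$ is a finite sum of such terms and of terms $\gamma\,\mathsf Zh_j$, $\gamma\,\mathsf Z^*h_j$ and $\gamma\,z_{jm}h_i$.*
- *Each logit has the form $z_{ij}+\gamma$.*

*These formulas are the same for all heads and sizes, and involve only the current and earlier passes. The limit system is obtained by replacing the first five operators of $\mathcal S$ by $I$, the last four by $0$, and $\mathsf Z$ by $\sqrt\lambda\,\Xi$.*

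*Proof.* Regular functions include $\psi_i$, $\kappa^{-1}$ and the entries of $s$. They are closed under sums, products, and the map $\gamma\mapsto\operatorname{softmax}(z+\gamma)$. Call a finite sum of terms $\gamma\,\mathsf SX_p$ *admissible*.

Write $\mathsf A=\mathsf Z+\mathsf C$. In the updates of $\mathsf C,\mathsf Q,\mathsf K$, the operator $\mathsf Z$ occurs only through
$$\nu\mathsf A=\kappa^{-1}Q^*K+\nu\mathsf C.\tag{8}$$
We claim that $\mathsf C,\mathsf Q,\mathsf K,\mathsf M,\mathsf O,\mathsf V$ and their adjoints send each $X_p$ to an admissible vector. This is clear initially.

Suppose it holds at some step. Then $\mathcal A-z$, $\sigma$, $M$ and $B$ are regular. Hence $\Gamma,\Lambda$ and their adjoints send admissible vectors to combinations of the $X_p$ with regular coefficients. By (8), each term of the update is one old operator, or one element of $\mathcal S$, multiplied on either side by such maps and by a regular scalar. The claim follows by induction.

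Now substitute into (2). The terms $\gamma z_{jm}h_i$ come from applying $x_i\otimes x_i$ to $\mathsf Zx_j$ and $\mathsf Z^*x_j$. Finally, replacing $Q^*K$ by $0$ in (8) gives exactly the limit update. ∎

### A.3 Well-Posedness of the Limit

**Lemma 2.** *The limit system has a unique solution. Its streams are bounded and Lipschitz in $\tau$, and $\mathsf C$ is bounded in $(\tau,\Xi)$, all uniformly in $(\lambda,\nu)$. The streams, and the logits in $L^2(\Xi)$, depend continuously on $(\lambda,\nu)$, uniformly in $\tau$.*

*Proof.* By Lemma 1 and the finiteness of Gaussian moments, the drifts in (6) are locally Lipschitz in $(X,\sqrt\lambda,\sqrt\nu)$. So are the logits, as maps into $L^2(\Xi)$.

Induct on the passes. Since $\|x_i\|\le1$ and $0\le\sigma\le1$, bounded earlier passes give uniformly bounded $\Lambda$, $\mathsf M$, $B$ and $\Gamma$. Hence both triples are bounded. The next forward drift is then bounded, and the next backward drift is linear in $g$ with bounded coefficients. This gives existence and uniqueness on $[0,1]$ with uniform bounds. Grönwall's inequality gives continuity. ∎

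## B Estimates on Windows of Layers

Assume $\rho\le1$. Partition the layers into intervals $J$, called *windows*, with $\kappa^2\le|J|\le4\kappa^2$. Then $|J|/L\le4\rho^2$. Write $a\in J$ for the heads in these layers. Define
$$[\![u]\!]=\max\Big(\|u\|,\ \max_a\max_{W\in\{Q,K,V,O\}}\|W_au\|\Big).$$
For $J=\{\ell_0,\dots,\ell_1-1\}$, measure forward and backward streams by
$$\|h\|_J=\|h^{\ell_0}\|+\sum_{\ell\in J}\|h^{\ell+1}-h^\ell\|,\qquad\|g\|_J=\max_{\ell_0\le\ell\le\ell_1}\|g^\ell\|.$$
Let $\|X\|_*$ be the maximum over streams and windows. Define $[\![\cdot]\!]_J$ and $[\![\cdot]\!]_*$ in the same way from $[\![\cdot]\!]$.

### B.1 Gaussian Estimates

**Lemma 3.** *With probability at least $1-Ce^{-N}$, the following hold for all layers, windows and vectors, and for $W\in\{Q,K,V,O\}$:*
$$\operatorname*{rms}_{a\in\ell}\|W_au\|\le4\|u\|,\qquad\Big\|\operatorname*{avg}_{a\in\ell}W_a^*v_a\Big\|\le4\operatorname*{rms}_{a\in\ell}\|v_a\|,\qquad\|W_a\|\le4\sqrt{\mathcal H},\tag{9}$$
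$$\operatorname*{avg}_{a\in J}|\langle u,\mathsf Z_ay\rangle|\le C\|u\|\|y\|,\tag{10}$$
$$\operatorname*{rms}_{a\in J}|\langle u,\mathsf Z_ay\rangle|\le C\min\big([\![u]\!]\,\|y\|,\ \|u\|\,[\![y]\!]\big).\tag{11}$$
*Bounds (10) and (11) also hold for forward streams $u,y$, read by each head at its own layer, with the norms $\|\cdot\|_J$ and $[\![\cdot]\!]_J$.*

*Proof.* Stack the matrices of one layer into a $D\times D$ matrix and apply (F1). A union bound over $L\le e^N$ layers gives the first inequality of (9). The other two follow from it.

Fix $J$, put $m=|J|\mathcal H$, and condition on matrices $Q_a$ satisfying (9). The trilinear form
$$\Psi(b,u,y)=\frac\kappa m\sum_{a\in J}b_a\langle Q_au,K_ay\rangle$$
is a centered Gaussian with variance $\lambda m^{-2}\|y\|^2\sum_ab_a^2\|Q_au\|^2$. This variance is at most $16\lambda/m$ on each of two products of unit balls:

- $\max_a|b_a|\le1$, $\ \|u\|\le1$, $\ \|y\|\le1$;
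- $\operatorname{rms}_a|b_a|\le1$, $\ \max(\|u\|,\max_{a\in J}\|Q_au\|)\le1$, $\ \|y\|\le1$.

These balls do not depend on the $K_a$. Take a $\frac14$-net of each by (F3). By trilinearity, the supremum of $|\Psi|$ is at most four times its maximum over at most $9^{m+2D}$ net points. Hence, outside probability $e^{-2D}$,
$$\sup|\Psi|\le C\sqrt{\lambda(m+D)/m}=C\sqrt{\lambda+\kappa^2/|J|}\le C\sqrt2.$$
Optimizing over $b$ gives (10) and the first bound in (11). Exchanging $Q$ and $K$ gives the second. Take a union bound over windows.

For streams, expand $u^\ell$ and $y^\ell$ as their values at $\ell_0$ plus increments. Then $|\langle u^\ell,\mathsf Z_ay^\ell\rangle|$ is at most the sum of $|\langle u',\mathsf Z_ay'\rangle|$ over all pairs $(u',y')$ of these pieces in $J$. Apply the vector bounds and the triangle inequality. ∎

### B.2 Dimension-Free Lipschitz Bounds

**Lemma 4.** *Work on the event of Lemma 3. Let $[\![X]\!]_*,[\![X']\!]_*\le R$ and $\theta_a\in[0,1]$. Fix a pass and a window $J$. Let $d_J$ be the largest $\|\cdot\|_J$-distance between corresponding streams of $X$ and $X'$ in this or an earlier pass. Write $\partial$ for the difference between values at $X$ and at $X'$. With $C$ depending on $R$,*
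$$\Big\|\operatorname*{avg}_{a\in\ell}\theta_aF_a(X)\Big\|\le C,\qquad\|F_a(X)\|\le C\sqrt{\mathcal H},\qquad\|G_a(X)\|\le C\kappa\sqrt{\mathcal H}.\tag{12}$$
*For a forward pass,*
$$\operatorname*{rms}_{a\in J}|\partial\mathcal A_a|+\operatorname*{rms}_{\ell\in J}\Big\|\operatorname*{avg}_{a\in\ell}\theta_a\,\partial F_a\Big\|\le Cd_J.\tag{13}$$
*For a backward pass and any $J'\subset J$,*
$$\Big\|\sum_{\ell\in J'}\operatorname*{avg}_{a\in\ell}\theta_a\,\partial G_a\Big\|\le C|J|d_J.\tag{14}$$

*Proof.* Every entry of $s$ is at most $R^2$ in absolute value. The regular coefficients are therefore bounded and Lipschitz. Bound (12) follows from Lemma 1, (9) and $|z|\le C\kappa$.

Consider only the entries of $s,z$ that belong to the current and earlier passes. By (9), $\operatorname{rms}_{a\in J}|\partial s_a|\le Cd_J$. Next,
$$\partial z_{ij}=\partial(\psi_i\psi_j)\langle h_i,\mathsf Zh_j\rangle+\psi_i'\psi_j'\big(\langle\partial h_i,\mathsf Zh_j\rangle+\langle h_i',\mathsf Z\,\partial h_j\rangle\big).$$
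Each inner product has an argument bounded in $[\![\cdot]\!]_J$. Thus (11) gives
$$\operatorname*{rms}_{a\in J}\big(|z_a|+|z'_a|\big)\le C,\qquad\operatorname*{rms}_{a\in J}\big(|\partial z_a|+|\partial\gamma_a|\big)\le Cd_J.\tag{15}$$
This proves the logit bound.

For a term $\gamma W^*\tilde WX_p$, bound (9) gives
$$\Big\|\operatorname*{avg}_{a\in\ell}\theta_a\,\partial(\gamma_aW_a^*\tilde W_aX_p)\Big\|\le4R\operatorname*{rms}_{a\in\ell}|\partial\gamma_a|+Cd_J.$$
The same bound holds for a term $\gamma X_p$. With (15), this proves (13) and handles the admissible terms in (14).

For a term $\gamma\mathsf Zh_j$, test against a unit vector $y$. Its contribution to (14) is at most
$$|J|\operatorname*{avg}_{a\in J}\Big(|\partial\gamma_a|\,|\langle y,\mathsf Z_ah_j\rangle|+C|\langle y,\mathsf Z_a\,\partial h_j\rangle|\Big).$$
The first part is at most $C|J|d_J$ by Cauchy–Schwarz, (11) and (15). The second is at most $C|J|d_J$ by (10). Terms with $\mathsf Z^*$ are symmetric.

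Finally, $\|\partial(\gamma z_{jm}h_i)\|\le C(|\partial\gamma||z|+|\partial z|+|z'|d_J)$. Its average over $J$ is at most $Cd_J$ by (15). ∎

## C Proof of the Joint Limit

Lemma 4 requires every individual head to see bounded inputs. We establish this by switching the heads on one at a time.

### C.1 Interpolating Networks

Let $\mathsf U=[U,w]$ at initialization, and set $\iota=\mathsf U(\mathsf U^*\mathsf U)^{-1/2}$. Since $\mathbb E\|\mathsf U^*\mathsf U-I\|^2\le C/D$, with probability at least $1-\delta/4$ we have
$$\|\mathsf U-\iota\|\le CD^{-1/2}.\tag{16}$$
Let $\bar X$ consist of the streams $\bar h^\ell=\iota\bar h(\ell/L)$ and $\bar g^\ell=\iota\bar g(\ell/L)$. Put
$$\bar F^\ell=L(\bar h^{\ell+1}-\bar h^\ell),\qquad\bar G^\ell=L(\bar g^\ell-\bar g^{\ell+1}).$$
By Lemma 2 these are bounded, and $\|\bar X\|_*\le R_0$ for a constant $R_0$.

For $\theta\in[0,1]^{L\mathcal H}$, the *$\theta$-network* is defined by (3) and (5), with $F_a$ replaced by $\theta_aF_a(X)+(1-\theta_a)\bar F^{\ell(a)}$ and likewise for $G_a$. It is an explicit recursion, so its solution $X(\theta)$ exists and is continuous in $\theta$. The choice $\theta\equiv1$ is the actual network. If $\theta_a=0$, then $X(\theta)$ is independent of the weights of head $a$.

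For any $X'$, its *defect* $e$ in the $\theta$-network is defined stream by stream. At index $\ell$, subtract from the stream its boundary value (5) and the accumulated increments, both evaluated at $X'$. The increments are summed over layers below $\ell$ for forward streams, and over layers at least $\ell$ for backward streams.

**Lemma 5.** *Assume (16) and the event of Lemma 3. If $[\![X(\theta)]\!]_*,[\![X']\!]_*\le R$ and $\rho\le c(R)$, then $\|X(\theta)-X'\|_*\le C(R)\|e\|_*$.*

*Proof.* Fix a pass. Let $u_J$ be the largest $\|\cdot\|_J$-distance in this pass, and let $u_-$ be the largest $\|\cdot\|_*$-distance in earlier passes. By (5), the boundary values are Lipschitz functions, on bounded sets, of $\mathsf U$ and the endpoints of earlier passes. Thus (13) or (14) gives
$$u_J\le\|e\|_*+Cu_-+C\sum_{J'\preceq J}\frac{|J'|}L(u_{J'}+u_-),$$
where $\preceq$ orders the windows in the direction of the pass.

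For small $\rho$ we have $C|J|/L\le\frac12$, so the term $u_J$ on the right can be absorbed. The discrete Grönwall inequality gives $\max_Ju_J\le C(\|e\|_*+u_-)$. Induct over the $2T$ passes. ∎

### C.2 The Limit Is an Approximate Solution

Number the heads $1,\dots,L\mathcal H$ in order of layer, and let $\theta^k$ be the indicator of the first $k$ heads. Define
$$\Xi_a=\sqrt N\,(\iota^*Q_a^*Q_a\iota)^{-1/2}\,\iota^*Q_a^*K_a\iota.$$
This is well defined almost surely once $N\ge r$. Given $\iota$ and $Q_a$, it is a standard Gaussian matrix. Hence the $\Xi_a$ are i.i.d. standard Gaussian matrices.

**Lemma 6.** *There is an event of probability at least $1-\delta/4$ with the following property. On its intersection with (16), the event of Lemma 3, and $\{[\![\bar X]\!]_*\le R\}$, the defect of $\bar X$ in every $\theta^k$-network satisfies $\|e\|_*\le C\mathcal E$, and*
$$\operatorname*{rms}_a|\mathcal A_a(\bar X)-\bar{\mathcal A}(\ell(a)/L,\Xi_a)|\le C\mathcal E.$$

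*Proof.* Condition on $\mathsf U$, and let $P$ be the projection onto $E_0$. For a given stream, let $\Phi_a$ be $F_a(\bar X)$ or $G_a(\bar X)$, and let $\bar\Phi^\ell$ be $\bar F^\ell$ or $\bar G^\ell$. The $\Phi_a$ are independent. The variables $\|W_a\iota\|$ and $\|W_a\|/\sqrt{\mathcal H}$ have bounded moments of every order. Lemma 1 therefore gives
$$\mathbb E\|\Phi_a\|^2\le C\kappa^2\mathcal H.\tag{17}$$

*The mean.* Each term of $\Phi_a$ either lies in $E_0$ or has the form $W_a^*v$, where $v$ depends only on the restrictions of the head's matrices to $E_0$. The matrix $W_aP^\perp$ is centered and independent of these restrictions. Hence $\mathbb EP^\perp\Phi_a=0$.

The vector $\iota^*\Phi_a$ is the formula of Lemma 1 evaluated at the matrices $\iota^*\mathsf S\iota$ and
$$\iota^*\mathsf Z_a\iota=\sqrt\lambda\,(\iota^*Q_a^*Q_a\iota)^{1/2}\,\Xi_a.$$
Each $W_a\iota$ is a standard Gaussian $N\times r$ matrix. These matrices are therefore within $O(N^{-1/2})$, in every $L^p$, of their limit substitutes. Regularity, Hölder's inequality, and the Lipschitz continuity of the limit in $\tau$ give
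$$\|\mathbb E\Phi_a-\bar\Phi^{\ell(a)}\|+\big(\mathbb E|\mathcal A_a(\bar X)-\bar{\mathcal A}(\ell(a)/L,\Xi_a)|^2\big)^{1/2}\le C(N^{-1/2}+L^{-1}).\tag{18}$$
Markov's inequality now gives the logit bound.

*The fluctuations.* Doob's inequality and (17) give
$$\mathbb E\max_k\Big\|\frac1{L\mathcal H}\sum_{a\le k}(\Phi_a-\mathbb E\Phi_a)\Big\|^2\le\frac{C\kappa^2}L=C\rho^2.\tag{19}$$
Each $e^\ell$ is a boundary error minus $(L\mathcal H)^{-1}\sum_a(\Phi_a-\bar\Phi^{\ell(a)})$, where the sum runs over an interval of heads. The boundary error is $O(D^{-1/2})$ by (16). So (18), (19) and Markov's inequality give $\max_\ell\|e^\ell\|\le C\mathcal E$, simultaneously in $k$.

For a forward stream, (12) bounds each increment of $e$ by $C/L$. Its variation over a window is thus at most $C\rho^2$. ∎

### C.3 Controlling Every Head

Fix $R=4\sqrt r(R_0+3)$. We apply Lemmas 4 and 5 at level $R+2$, and then take $\mathcal E$ small in terms of the resulting constants.

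Write $X^k=X(\theta^k)$. Let $X^{k,a}$ be the solution obtained when coordinate $a$ of $\theta^k$ is set to zero. By (F2) and a union bound, with probability at least $1-Ce^{-N}$,
$$\|W_au\|\le4\|u\|\tag{20}$$
for all $k,a,W$, whenever $u$ is a value or a one-layer increment of a stream of $X^{k,a}$, or a column of $\iota$. Indeed, each such $u$ is independent of $W_a$, and there are at most $CL(L\mathcal H)^2\le Ce^{3N}$ cases.

We work on the intersection of all events introduced so far. It has probability at least $1-\delta$.

**Changing one head.** Suppose that $[\![X(\theta)]\!]_*\le R+1$, and that $\theta'$ differs from $\theta$ in one coordinate. We claim that
$$\|X(\theta')-X(\theta)\|_*\le\frac{C\kappa}{L\sqrt{\mathcal H}},\qquad[\![X(\theta')-X(\theta)]\!]_*\le\frac12.\tag{21}$$
Move that coordinate continuously away from its value in $\theta$. As long as $[\![X(\theta')]\!]_*\le R+2$, the defect of $X(\theta')$ in the $\theta$-network is a single jump in each stream. By (12), this jump has norm at most $C\kappa\sqrt{\mathcal H}/(L\mathcal H)$. Lemma 5 gives the first bound.

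By (9), the distance in $[\![\cdot]\!]_*$ is then at most $C\kappa/L\le C\rho\le\frac12$. So the level $R+2$ is never reached, which proves (21).

**Induction on heads.** We show that $[\![X^k]\!]_*\le R$ for all $k$.

By (20), $[\![u]\!]\le4\sqrt r\|u\|$ on $E_0$. Hence $[\![\bar X]\!]_*\le R$. The difference $X^0-\bar X$ is constant along each stream and lies in $E_0$. By (16) and induction on the passes, it is $O(D^{-1/2})$. Hence $[\![X^0]\!]_*\le R$.

Suppose that $[\![X^{k-1}]\!]_*\le R$. Applying (21) twice gives $[\![X^k]\!]_*\le R+\frac12$ and $[\![X^{k,a}]\!]_*\le R+1$ for every $a$. Lemmas 5 and 6 then give
$$\|X^k-\bar X\|_*\le C\mathcal E\le1.\tag{22}$$
Let $u$ be a value of a stream of $X^k$, and let $u^a$ be the corresponding value in $X^{k,a}$. By (20)–(22),
$$\|W_au\|\le4\|u^a\|+[\![u-u^a]\!]\le4(R_0+2)+\tfrac12.$$
This holds for every $a$, so $[\![u]\!]\le4R_0+9$.

Now let $v$ and $v^a$ be corresponding one-layer increments of a forward stream. By (12), $\|v^a\|\le C/L$. By (13), the difference of the drifts in a single layer is at most $C\sqrt{|J|}\,d_J\le C\kappa d_J$. Including the possible direct contribution of head $a$, we get
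$$\|v-v^a\|\le\frac{C\kappa}L\cdot\frac\kappa{L\sqrt{\mathcal H}}+\frac{C\sqrt{\mathcal H}}{L\mathcal H}\le\frac C{L\sqrt{\mathcal H}}.$$
Thus
$$\|W_av\|\le4\|v^a\|+4\sqrt{\mathcal H}\,\|v-v^a\|\le C/L$$
for every $a$, and so $[\![v]\!]\le C/L$. Summing over a window gives
$$[\![X^k]\!]_*\le4R_0+9+C\rho^2\le R,$$
which completes the induction.

**Conclusion.** At $k=L\mathcal H$, bound (22) is the stream estimate of Result 1. The outputs are Lipschitz functions of $\mathsf U$ and the stream endpoints on bounded sets, so they satisfy the same estimate. The logit estimate follows from (13), (22) and Lemma 6. ∎

## D Identifying the Three Limits

The pair $(\lambda,\nu)=(N^{1-2\alpha},N^{2\alpha-2})$ tends to the value listed in Result 2. Result 1 and Lemma 2 then give convergence, with Markov's inequality applied to the average over heads.

If $\lambda=0$, nothing depends on $\Xi$. If $\nu=0$, then $\mathsf Q=\mathsf K=I$ throughout, and $\mathsf C\leftarrow\mathsf C+2\Gamma$.

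Now take $(\lambda,\nu)=(1,0)$ and omit bars. We have
$$\log(\sigma_{ij}/\sigma_{ij'})=\langle x_i,\Xi(x_j-x_{j'})\rangle+\langle x_i,\mathsf C(x_j-x_{j'})\rangle.$$
The first term is a nondegenerate Gaussian, and the second is bounded by Lemma 2. Their sum is therefore nonconstant.

In the two-step run, index the token of step 0 by $0$ and those of step 1 by $1,2$. Initially $w=e_3$ and $\mathsf M=0$, so $h_0\equiv e_1$ and $g_0\equiv e_3$. After step 0,
$$\mathsf M=2\eta\,e_3\otimes x_0,\qquad\mathsf A=\Xi,\qquad Ue_1=e_1+\eta e_3,\qquad w=e_3+\eta e_1.$$
The forward drifts at step 1 are multiples of $e_3$. Hence $\langle x_0,x_1\rangle>0=\langle x_0,x_2\rangle$ and $x_2\ne0$.

At $\tau=1$ we have $M_{21}-M_{22}=\eta\langle x_0,x_1\rangle>0$. By continuity this deterministic quantity is positive near $\tau=1$. There,
$$\Gamma_1=\eta\,\sigma_{21}(1-\sigma_{21})(M_{21}-M_{22})\,x_2\otimes(x_1-x_2)$$
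is nonconstant, because $\sigma_{21}$ is the logistic function of a nondegenerate Gaussian. ∎

## E Proof of the Lower Bound

Here $\beta\le1$, and constants depend only on $\eta,\epsilon$. Tokens are indexed $0,1,2$ as in Appendix D.

### E.1 The First Update

With one token, $\sigma=1$ and $B=0$. Step 0 therefore neither depends on nor changes $Q$ and $K$.

Assume (16), and assume (9) for the matrices $V,O$. Put $u_m=\iota e_m$. Up to errors $O(\beta+D^{-1/2})$, uniformly in $\ell$,
$$h_0^\ell\approx u_1,\quad g_0^\ell\approx u_3,\quad h_1^\ell\approx u_1+\eta u_3,\quad h_2^\ell\approx u_2,\quad g_2^L\approx\tfrac12(u_3+\eta u_1).\tag{23}$$
The first two estimates follow from (3) and (9). They show that $\Lambda=\eta\,g_0^{\ell+1}\otimes x_0^\ell$, which is common to the heads of a layer, is bounded. The updated matrices $O^+=O+V\Lambda^*$ and $V^+=V+O\Lambda$ thus satisfy (9) with a constant in place of $4$. The remaining estimates follow from (3) and (5).

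### E.2 Conditioning on the Forward Pass

Let $P_\ell$ project onto a plane containing $h_1^\ell$ and $h_2^\ell$, chosen as a function of these vectors. Let $\mathcal G$ be generated by $\mathsf U$, all $V_a,O_a$, and all the restrictions $Q_aP_{\ell(a)}$ and $K_aP_{\ell(a)}$.

Reveal the restrictions layer by layer. Each plane is determined before the matrices $Q_a,K_a$ of its layer are used. Two facts follow from Gaussian independence.

- Given everything revealed earlier, the restrictions of a layer are independent standard Gaussian $N\times2$ matrices in an orthonormal basis of the plane. In particular, $\omega_a=\|P_\ell\mathsf Z_aP_\ell\|$ has conditional second moment at most $C$.
- Given $\mathcal G$, the matrices $Q_aP_\ell^\perp$ and $K_aP_\ell^\perp$ are independent and have their original Gaussian laws on the complementary subspaces.

Write $g=g_2$ and $\zeta=x_1-x_2$, and let
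$$b_a(y)=\sigma_{a21}\sigma_{a22}\langle O_a^+y,V_a^+\zeta\rangle.$$
Under the causal mask, $B_{21}=-B_{22}=b_a(g^{\ell+1})$, and the first row of $B$ is zero. Hence (3) becomes
$$g^\ell=\Big(I+\frac\beta LT_\ell\Big)g^{\ell+1}+n_\ell(g^{\ell+1}),$$
where
$$T_\ell y=\psi_2(I-x_2\otimes x_2)\operatorname*{avg}_{a\in\ell}\Big[\sigma_{a22}V_a^{+*}O_a^+y+b_a(y)P_\ell(\mathsf Z_a\zeta-\mathsf Z_a^*x_2)\Big],$$
$$n_\ell(y)=\frac{\beta\kappa\psi_2}L\operatorname*{avg}_{a\in\ell}b_a(y)\,P_\ell^\perp\big(Q_a^*K_a\zeta-K_a^*Q_ax_2\big).$$
The operator $T_\ell$ is $\mathcal G$-measurable. Given $\mathcal G$ and the higher layers, $n_\ell(y)$ is a centered Gaussian vector with
$$\mathbb E\langle\phi,n_\ell(y)\rangle^2=\frac{\varsigma_\ell(y)^2}D\|P_\ell^\perp\phi\|^2,\tag{24}$$
where
$$\varsigma_\ell(y)^2=\Big(\frac{\beta\kappa\psi_2}L\Big)^2\operatorname*{avg}_{a\in\ell}b_a(y)^2\big(\|K_a\zeta\|^2+\|Q_ax_2\|^2\big).$$

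Cauchy–Schwarz gives $\|T_\ell\|\le C+C\operatorname{rms}_{a\in\ell}(\omega_a\|V_a^+\zeta\|)$. On the events assumed in E.1, this has bounded expectation. By Markov's inequality, (F1) and (F2), for large $N$ there is an event in $\mathcal G$ of probability at least $0.9$ on which the assumptions of E.1 and the following all hold:

1. $\operatorname{avg}_\ell\|T_\ell\|\le C$ and $\operatorname{avg}_a\omega_a^2\le C$.
2. $\|x_2\|/10\le\|Q_ax_2\|\le4$ and $\|K_a\zeta\|\le8$ for every head.
3. For $\mathsf S\in\{O^*O,V^*V,O^*V,V^*O\}$, the matrix $\iota^*\mathsf S_a\iota$ is within $CN^{-1/2}$ of its limit value, on average over $a$.

Fix such a realization of $\mathcal G$. All remaining expectations and probabilities are conditional on it.

### E.3 Accumulated Noise

Let
$$\Pi_{\ell,m}=\Big(I+\frac\beta LT_\ell\Big)\cdots\Big(I+\frac\beta LT_{m-1}\Big),\qquad\Pi_{\ell,\ell}=I.$$
By item 1, $\|\Pi_{\ell,m}-I\|\le e^{C\beta}-1\le\frac12$ for small $\beta$. Put $\hat g^\ell=\Pi_{\ell,L}g^L$, which equals $g^L+O(\beta)$. Then
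$$g^\ell=\hat g^\ell+\sum_{m\ge\ell}\Pi_{\ell,m}\,n_m(g^{m+1}).\tag{25}$$

**The leading variance.** Consider $m_a=\langle O_a^+\hat g^{\ell+1},V_a^+\zeta\rangle$, and expand
$$O^{+*}V^+=O^*V+O^*O\Lambda+\Lambda V^*V+\Lambda V^*O\Lambda.$$
By (9), $\operatorname{avg}_{a\in\ell}|\langle y,\mathsf S_ay'\rangle|\le16\|y\|\|y'\|$ for the operators in item 3. We may therefore substitute (23), and then use item 3, to obtain
$$\operatorname*{avg}_a|m_a-m_*|\le C(\beta+N^{-1/2}),\qquad m_*=\frac\eta{\sqrt{(1+\epsilon)(1+\epsilon+\eta^2)}}.$$
For small $\beta$ and large $N$, at least three quarters of the heads have $m_a\ge m_*/2$. By item 1, at least three quarters have $\omega_a\le C$, and hence $\sigma_{a21}\sigma_{a22}\ge c$. By (23), $\psi_2$ and $\|x_2\|$ are bounded below. Item 2 now gives
$$\mathcal V:=\sum_\ell\varsigma_\ell(\hat g^{\ell+1})^2\ge c\beta^2\rho^2.\tag{26}$$

**The feedback.** Let $\mathcal V'=\mathbb E\sum_\ell\varsigma_\ell(g^{\ell+1}-\hat g^{\ell+1})^2$. This is finite because $g$ is a polynomial in Gaussian variables. Since $\varsigma_\ell$ is a seminorm, $\mathbb E\sum_\ell\varsigma_\ell(g^{\ell+1})^2\le2(\mathcal V+\mathcal V')$.

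The summands in (25) are martingale differences in decreasing $m$. Apply (24) with $\phi_a=O_a^{+*}V_a^+\zeta$, which satisfies $\operatorname{avg}_{a\in\ell}\|\phi_a\|^2\le C\mathcal H$. This yields
$$\operatorname*{avg}_{a\in\ell}\mathbb E\,b_a(g^{\ell+1}-\hat g^{\ell+1})^2\le\frac{C\mathcal H}D(\mathcal V+\mathcal V').$$
By item 2, $\mathcal V'\le C\beta^2(\rho^2/N)(\mathcal V+\mathcal V')$. Since $\rho^2\le N$, for small $\beta$ we get
$$\mathcal V'\le C\beta^2\mathcal V.\tag{27}$$

**Conclusion.** Write $g^0=Y+Y'$, where
$$Y=\hat g^0+\sum_m\Pi_{0,m}\,n_m(\hat g^{m+1}).$$
By linearity of $n_m$, orthogonality and (27), $\mathbb E\|Y'\|^2\le C\beta^2\mathcal V$.

The vector $Y$ is Gaussian. By (24), its covariance has operator norm at most $9\mathcal V/(4D)$ and trace at least $(1-2/D)\mathcal V/4$. Let $P$ project onto the three-dimensional space $E_0$. For large $N$, the mean $\mu$ of $\|P^\perp Y\|^2$ is at least $\mathcal V/5$, and its variance is at most $C\mu\mathcal V/D$.

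By Chebyshev's and Markov's inequalities, with probability at least $1-C/D-C\beta^2$,
$$\|P^\perp Y\|^2\ge\mathcal V/10,\qquad\|Y'\|^2\le\mathcal V/40.$$
On this event, (26) gives $\|P^\perp g^0\|\ge\sqrt{\mathcal V/40}\ge c\beta\rho$. The unconditional probability is at least $0.9\,(1-C/D-C\beta^2)$, which exceeds $3/4$ for small $\beta_*$ and large $N_*$. This proves Result 3. ∎
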